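# The Star Height of Regular Languages Described by Augmented Regular Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract**—An Augmented Regular Expression (ARE) is a regular expression (RE) with linear constraints on the numbers of times its stars are iterated. This paper asks whether these constraints, tested cycle by cycle as formalized in Section 3, can replace nested stars in the description of a regular language. If the underlying RE is unambiguous, they never lower the star height. If ambiguity is allowed, the saving is unbounded. The strings in which each of $m$ letters occurs an even number of times have an ARE of height two and polynomial size, although every RE for them has exponential height and doubly exponential size. For every variety of finite monoids, the greatest height that its languages require, over all alphabets, is determined. It is one for the subvarieties of **DA**, two for the other subvarieties of **DO** whose groups are abelian, and infinite in all remaining cases.

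Augmented regular expressions  Star height  Ambiguity  Finite monoids  Descriptional complexity

## 1. INTRODUCTION

A syntactic model of a class of patterns is useful only while it is small enough to be read, matched and learned. For regular expressions, a main obstacle is the nesting of stars. No fixed star height suffices for all regular languages,$^{(1)}$ and every RE has size at least exponential in the star height of its language.$^{(2)}$ Further operations may change this. For instance, a recent preprint shows that height three always suffices when complementation is available.$^{(3)}$

Alquézar and Sanfeliu$^{(4)}$ extended REs in another direction, in order to describe context-sensitive patterns. Their AREs attach a variable to each star and relate the variables by linear equations. The nesting is recorded in a star tree, whose height enters the cost of their recognition algorithm. To cover the pattern languages, they also allowed distinct stars to be tied, so that the cycles of one are compared with those of the other. This device was meant for copying substrings, and its effect on regular languages does not seem to have been examined.

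In this paper, it is determined how far constraints can replace nesting. The main results are as follows.

1. With an unambiguous underlying RE, as required by the efficient parsers of Ref. 4, no regular language can be described below its ordinary star height (Theorem 4.1).
2. With an ambiguous one, any number of letter counts can be checked modulo an integer at height two (Theorem 5.2).
3. Over a variety of finite monoids and arbitrary alphabets, the worst-case height is 1, 2 or $\infty$ (Theorem 6.5). It is finite exactly inside the variety that also characterizes deterministic communication complexity $O(\log n)$.$^{(5)}$

The needed facts on REs and monoids are recalled in Section 2. In Section 3, the satisfaction of constraints is formalized and an exchange property of parses is derived. Unambiguous expressions are treated in Section 4. The height-two construction is given in Section 5, and the lower bounds and the classification in Section 6.

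## 2. REGULAR EXPRESSIONS AND FINITE MONOIDS

### 2.1. Star height

*Definition 2.1.* REs are built from $\emptyset$, the empty string $\lambda$ and letters by union, concatenation and star. The *height* $h(R)$ is the greatest number of nested stars in $R$. The *star height* $sh(L)$ is the least height of an RE for $L$. A *parse* chooses a term whenever it meets a union, and a number of iterations, or *cycles*, whenever it meets a star. An RE is *unambiguous* if no string has two parses.

For an alphabet $B$, an integer $p\ge2$ and residues $0\le r_a<p$, let

$$C(B,p,r)=\{w\in B^*:\ |w|_a\equiv r_a \pmod p\ \text{ for all }a\in B\}.$$

We write $C_{m,p}$ when $|B|=m$ and all the residues are zero.

The *cycle rank* of an acyclic digraph is 0. For a strongly connected digraph with an arc, it is one more than the least rank obtained by deleting a vertex. For any other digraph, it is the greatest rank of a strong component.

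*Theorem 2.1.* (a) (McNaughton.$^{(6)}$) Let $L$ be accepted by a strongly connected deterministic automaton with one final state, in which every letter permutes the states. Then $sh(L)$ is the cycle rank of this automaton.

(b) (Gruber and Holzer.$^{(2)}$) If $L$ has an RE with $n$ occurrences of letters, then $sh(L)\le3\log_2(n+1)$.

A standard separator argument gives the following consequence.

*Lemma 2.2.* $sh(C_{m,p})\ge p^{m-1}/(4m)$.

*Proof.* Theorem 2.1(a) applies to the counting automaton on $\mathbb Z_p^m$. While some strong component holds more than half of the $p^m$ states, delete a state that lowers its rank. The set $S$ of deleted states has $|S|\le sh(C_{m,p})$.

Join each ordered pair of states by the path that corrects the coordinates in order. Each path has at most $mp$ vertices. By translation invariance, each state lies on at most $mp^{m+1}$ paths. At least half of the pairs $(x,y)$ do not lie in a common remaining component, and then the path from $x$ to $y$ or that from $y$ to $x$ meets $S$. Hence $|S|\,mp^{m+1}\ge p^{2m}/4$. □

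### 2.2. Two varieties of monoids

A finite monoid $M$ *recognizes* the inverse images of its subsets under morphisms $\Sigma^*\to M$. A *variety* is a class of finite monoids closed under submonoids, quotients and finite products. An element $x$ is a *factor* of $y$ if $y\in MxM$, and it is *regular* if $x=xx'x$ for some $x'$. Green's relations are denoted by $\mathcal J,\mathcal R,\mathcal L,\mathcal H$.

*Definition 2.2.* The variety **DO(Ab)** consists of the finite monoids in which

- (M1) every regular element lies in a subgroup;
- (M2) the product of two $\mathcal J$-equivalent idempotents is idempotent;
- (M3) every subgroup is abelian.

Those whose subgroups are all trivial form the variety **DA**.

We use three standard facts on finite monoids.$^{(7)}$

- If $x\,\mathcal J\,x^2$, then $x$ lies in a subgroup.
- Under (M1), the $\mathcal J$-class of an idempotent is closed under product, its $\mathcal H$-classes are groups, and its elements satisfy $x\,\mathcal R\,xy\,\mathcal L\,y$.
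- For idempotents, $e\,\mathcal R\,f$ implies $fe=e$, while $e\,\mathcal L\,g$ implies $eg=e$ and $ge=g$.

The next fact is also known.

*Lemma 2.3.* Let $M\in$ **DO(Ab)**, and let $x_1,\dots,x_n$ be factors of an idempotent $e$. Then each $ex_ie$ lies in the group $H_e$, the $\mathcal H$-class of $e$, and

$$ex_1\cdots x_ne=(ex_1e)\cdots(ex_ne).$$

*Proof.* Let $J$ be the $\mathcal J$-class of $e$. If $e=\alpha x\beta$, then $x\beta e\alpha\in J$. For $u\in J$ we obtain $ux\beta e\alpha\in J$, and hence $ux\in J$. Symmetrically, $xu\in J$. Thus $exe\in H_e$, and a product of factors of $e$ is a factor of $e$.

For factors $x,y$, let $f,g$ be the identities of the $\mathcal H$-classes of $ex$ and $ye$. Then $fg\in H_e$, so $fg=e$ by (M2). Therefore $exye=ex\,fg\,ye=exeye$, and the formula follows by induction. □

### 2.3. Covering strings by products

Let $\psi:A^*\to M$ be a morphism, with $A$ and $M$ finite. Simon's theorem$^{(8)}$ states that every nonempty string has a factorization tree whose height is bounded in terms of $M$. Its leaves are letters. Each inner node has either two children, or more children that all have the same idempotent image. The following use of this theorem is adapted from Pin and Weil.$^{(9)}$

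*Lemma 2.4.* Let $\preceq$ be a preorder on $A^*$ compatible with concatenation, and let $\mathcal K$ be a finite family of languages. Suppose that, whenever nonempty strings $x,y,z$ have the same idempotent image, some $K\in\mathcal K$ contains $y$ and satisfies $xyz\preceq xy'z$ for all $y'\in K$.

Then there is a finite family of products of letters and members of $\mathcal K$ such that every string $w$ belongs to one of them, $P$, with $w\preceq w'$ for all $w'\in P$.

*Proof.* For $\lambda$, take the empty product. Otherwise, define $P$ along a factorization tree. A leaf gives its letter, and a binary node gives the product of the languages of its children. A node with children $w_1,\dots,w_n$, $n\ge3$, gives $P(w_1)\,K\,P(w_n)$, where $K$ is provided for the triple $w_1$, $w_2\cdots w_{n-1}$, $w_n$. The required property follows by induction. A tree of height $j$ produces fewer than $2^{j+1}$ factors, so the family is finite. □

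## 3. AUGMENTED REGULAR EXPRESSIONS

### 3.1. Star instances and constraints

Each star of an RE carries a *star variable*. The variables are arranged by nesting in the *star tree*, below an additional root. Let $d(v)$ be the depth of $v$, the root having depth 0.

*Definition 3.1.* The *address* of a cycle in a parse lists the numbers of the enclosing cycles, from the outermost one, followed by its own number. The whole parse is regarded as a cycle of the root with empty address. Each time the star of $v$ is met, an *instance* of $v$ arises. Its *value* is its number of cycles, and its address is that of the cycle immediately enclosing it. For a sequence $\beta$ of positive integers, let $\mathrm{Val}(v,\beta)$ be the set of values of the instances of $v$ whose address begins with $\beta$.

An ARE $\tilde R$ consists of an RE $R$ and finitely many constraints

$$v_0=c_0+c_1v_1+\dots+c_lv_l\tag{1}$$

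with rational coefficients, $c_1,\dots,c_l\ne0$. They express some star variables in terms of the remaining ones.

*Definition 3.2.* Fix a parse and a constraint (1). Let $u$ be the deepest proper ancestor common to $v_0,\dots,v_l$, or the root if $l=0$. The *housing ancestor* $u_i$ is the highest node on the path from $u$ to the father of $v_i$ such that $|\mathrm{Val}(v_i,\beta)|\le1$ whenever $|\beta|=d(u_i)$. The father always has this property.

The constraint is *satisfied* if $v_0$ has no instance, or if both of the following hold.

(a) All the $u_i$ have the same depth $d$. If $d>0$, they have instances at the same addresses, with the same values.

(b) Whenever $|\beta|=d$ and $\mathrm{Val}(v_0,\beta)\ne\emptyset$, the sets $\mathrm{Val}(v_i,\beta)$ are singletons whose elements satisfy (1).

A parse is *accepted* if it satisfies every constraint. The language of $\tilde R$ consists of the strings with an accepted parse. The height of $\tilde R$ is $h(R)$, and the *augmented height* $ah(L)$ is the least height of an ARE for $L$.

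This formalizes Section 4.2 and Algorithm 1 of Ref. 4. The test for equality of housing ancestors is not spelled out there. Condition (a) is the reading adopted here, and it is the one that the construction for pattern languages in that paper uses. All our results refer to this definition.

The constructions below need only two kinds of constraint. The first relates instantiated variables of depth one, and is an ordinary equation. The second is an equality $v=v'$ between variables of depth two that are instantiated in every cycle of their fathers, the fathers having equal values. It holds exactly when $v$ and $v'$ agree cycle by cycle.

Unions and concatenations of AREs can be formed without increasing the height, by keeping their variables disjoint. The constraints of an unused term of a union hold vacuously.

### 3.2. An exchange property

*Definition 3.3.* In a given parse, an address $\alpha$ and a finite nonempty interval $I$ of positive integers form a *table* if every instance at address $\alpha$ has value either at least $\max I$ or less than $\min I$. In each instance of the first kind, the cycles numbered by $I$ form a *track*. For $j\in I$, the $j$th *row* is the tuple of the $j$th cycles of these instances, including their parses.

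*Lemma 3.1.* In an accepted parse, replace the sequence of rows of a table by a sequence of the same length that has the same set of rows. Then the new parse is accepted.

*Proof.* Call $\big(|\beta|,(\mathrm{Val}(v,\beta))_v\big)$ the *profile* of $\beta$. Every condition in Definition 3.2, including the choice of housing ancestors, depends only on the set of profiles. In particular, for $d>0$, condition (a) compares the sets $\mathrm{Val}(u_i,\beta)$ with $|\beta|=d-1$.

If $\beta=\alpha j\gamma$ with $j\in I$, its profile is determined by $\gamma$ and the content of row $j$. The set of these profiles is therefore unchanged. If $\beta$ is a prefix of $\alpha$, its profile collects values from all the rows and is also unchanged. No other profile involves the table. □

## 4. UNAMBIGUOUS UNDERLYING EXPRESSIONS

When the RE is unambiguous, one star instance can be pumped until it is longer than every instance to which it might be tied. This makes the ties useless for a regular language.

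*Theorem 4.1.* If a regular language $L$ is described by an ARE whose underlying RE $R$ is unambiguous, then $sh(L)\le h(R)$.

*Proof.* Let $\varphi:\Sigma^*\to M$ recognize $L$. By unambiguity, a parse is accepted exactly when its string is in $L$.

Let $E$ be an occurrence of a subexpression of $R$. Call $(u,v)$ a *context* of $E$ if some parse of $R$ has a match of $E$ preceded by the string $u$ and followed by the string $v$. Any other match of $E$ can be put in its place. A language $K$ is *safe for $x$ at $E$* if $x\in K\subseteq L(E)$ and, for every context,

$$uxv\in L\ \Longrightarrow\ uKv\subseteq L.$$

We construct a finite family $\mathcal F_E$ of languages of star height at most $h(E)$ that contains a safe language for each $x\in L(E)$. This suffices, since $L$ is then the union of the members of $\mathcal F_R$ contained in it.

For an atomic expression, take its own language. For a union, join the two families. For a concatenation, take all products of a member of the first family and a member of the second; safety follows by replacing the two factors one at a time.

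Let $E=F^*$. Assign to each $x\in L(F)$ a type $(\varphi(x),K)$, where $K\in\mathcal F_F$ is safe for $x$. Let $A$ be the finite set of types. For $c\in A$, let $K_c$ be its second component, and fix a string $\theta(c)$ of that type together with a parse. Extend $\theta$ to a morphism on $A^*$. Write $w\preceq w'$ if

$$u\,\theta(w_1ww_2)\,v\in L\ \Longrightarrow\ u\,\theta(w_1w'w_2)\,v\in L$$

for all $w_1,w_2\in A^*$ and all contexts $(u,v)$ of $E$. We verify the hypothesis of Lemma 2.4 for $\psi=\varphi\theta$ and the family of languages $(B^g)^*$ with $B\subseteq A$ and $1\le g\le|M|$.

Let $x,y,z\in A^+$ have the same idempotent image $e$, and let $B$ be the set of letters of $y$. The lengths of the strings in $B^+$ with image $e$ are closed under addition. Let $g$ be their greatest common divisor. A shortest such string has length at most $|M|$, so $g\le|M|$. Also $y\in(B^g)^*$. Modulo $|y|$, these lengths form the subgroup generated by $g$. Hence, given $y'\in(B^g)^*$, there are $y''\in B^+$ and $j\ge1$ with

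$$\psi(y'')=e,\qquad |y'y''|=j|y|.$$

Suppose that $u\,\theta(w_1xyzw_2)\,v\in L$. Take a parse witnessing the context $(u,v)$, and let $N$ bound the values of its instances. Replace its match of $E$ by the sequence of cycles

$$w_1\,x\,y^N\,y^{1+j}\,z\,w_2.$$

The resulting string is in $L$, so this parse is accepted. The cycles of the displayed factor $y^{1+j}$ have numbers above $N$, and so they form a table with a single track. By Lemma 3.1, they may be replaced by $yy'y''$. The new string is in $L$ and has the same image as $u\,\theta(w_1xy'zw_2)\,v$. Thus $xyz\preceq xy'z$.

Obtain $\mathcal F_E$ from the products given by Lemma 2.4 by substituting $K_c$ for each letter $c$. Its members have star height at most $h(F)+1$.

To check safety, let $x\in L(E)$ have the sequence of cycle types $w$, and let $P$ be the product for $w$. If $uxv\in L$ for a context $(u,v)$, then $u\theta(w)v\in L$. Hence $u\theta(w')v\in L$ for every $w'\in P$. By safety at $F$, the cycles $\theta(c)$ can now be replaced, one at a time, by arbitrary members of $K_c$. □

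## 5. REDUCING THE HEIGHT TO TWO

### 5.1. Description of the construction

Cut a string into consecutive factors, called *piles*. A nonempty pile *shows* its first letter. A *move* deletes the first letter from $p$ distinct piles that show the same letter. If the piles can be emptied by moves, every letter count is divisible by $p$.

An ARE of height two can perform one move in each cycle. For $p=2$, two letters and three piles, consider

$$(a^{x}a^{y}b^{x'}b^{y'})^{u}\;(a^{x}a^{z}b^{x'}b^{z'})^{u}\;(a^{y}a^{z}b^{y'}b^{z'})^{u},$$

where a repeated name abbreviates an equality constraint. Figure 1 displays an accepted parse.

| Cycle | Pile $ab$ | Pile $aa$ | Pile $ba$ | Nonzero inner variable |
|---|---|---|---|---|
| 1 | $a$ | $a$ | $\lambda$ | $x=1$ |
| 2 | $b$ | $\lambda$ | $b$ | $y'=1$ |
| 3 | $\lambda$ | $a$ | $a$ | $z=1$ |

*Fig. 1. Three moves empty the string $ab\cdot aa\cdot ba$.*

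Over $m$ letters, some move exists as long as more than $m(p-1)$ piles are nonempty. The difficulty is to avoid being left with a few long piles, using a number of cuts that does not depend on the string.

### 5.2. Emptying the piles

*Lemma 5.1.* There is $k(m,p)=O(m^5p^2)$ such that every string of $C_{m,p}$ can be cut into $k(m,p)$ piles, possibly empty, that can be emptied by moves.

*Proof.* Put

$$\delta=m(p-1),\qquad Q=48m,\qquad G=p\delta Q^2,\qquad T=4mG.$$

A *free move* deletes the first letter of a single pile. It suffices to use at most $3mT$ piles and $2mT$ free moves. Indeed, we can then cut before and after each freely deleted letter, which gives at most $7mT$ piles. The ordinary moves remain legal. The single letters left over have counts divisible by $p$, so they can be removed by moves at the end. Thus $k(m,p)=7mT$ will do.

Letters occurring fewer than $T$ times are deleted by free moves whenever they are shown. This costs at most $mT$ free moves, and these letters are ignored from now on.

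If a remaining letter $a$ occurs $n_a$ times, give each of its occurrences weight $1/n_a\le1/T$. For a factor $z$, let $\mu(z)$ be its weight and $\mu_a(z)$ the weight of its letters $a$.

*Choice of the piles.* Cut greedily into pieces of weight at most $2/T$, all but the last having weight at least $1/T$. The total weight is at most $m$, so there are at most $2mT$ pieces.

The pieces with $\mu_a<1/(4mT)$ carry at most half of the weight of $a$. Hence at least $T/4=mG$ pieces have $\mu_a\ge1/(4mT)$. Assign $G$ such pieces to each letter $a$, using no piece twice.

The next step is a discrete form of Riesz's rising sun argument. In a piece assigned to $a$, choose a prefix $y$ maximizing $16m\,\mu_a(y)-\mu(y)$. The whole piece gives a value of at least $2/T$. By maximality,

$$\mu_a(y)\ge\frac3Q\cdot\frac2T,\qquad \mu_a(z)\ge\frac3Q\,\mu(z)\quad\text{for every suffix $z$ of }y.\tag{2}$$

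Cut the piece after $y$, and call $y$ an *$a$-supplier*. There are now at most $3mT$ piles.

*Layers.* For $r\ge0$, let $\tau_r=(2/T)Q^{-r}$ and $x_r(a)=\tau_rn_a$. In each pile, let $z_r$ be the longest suffix of weight at most $\tau_r$, so that $z_0$ is the whole pile. *Layer $r$* consists of the letters of $z_r$ outside $z_{r+1}$. It contains at most $x_r(a)$ letters $a$.

In an $a$-supplier, $z_r$ contains at least $3x_{r+1}(a)-1$ letters $a$. This follows from the first inequality in (2) if $z_r$ is the whole pile. Otherwise it follows from the second, applied to the suffix one letter longer. Since $z_{r+1}$ contains at most $x_{r+1}(a)$ letters $a$, we obtain:

$$\text{if }x_{r+1}(a)\ge1,\text{ layer $r$ of an $a$-supplier has at least }x_{r+1}(a)\text{ letters }a.\tag{3}$$

*The moves.* We proceed in stages $r=0,1,\dots$. At the start of stage $r$, all layers numbered $r$ or more are untouched. All earlier layers are gone, except that at most $\delta$ *late* piles may retain letters of layer $r-1$. At stage 0 no pile is late.

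The first phase of stage $r$ removes the remaining letters of layer $r-1$, one at a time. Suppose that a late pile shows such a letter $a$. If $x_{r+1}(a)<1$, use a free move.

Otherwise, use the $a$-suppliers that were not late at the start of the stage. Call one of them *open* if it still has letters in layer $r$. While fewer than $p-1$ open $a$-suppliers show $a$, make a move among the open $a$-suppliers. Such a move cannot involve the letter $a$. Once $p-1$ of them show $a$, make a move with these and the late pile.

This procedure can continue provided that more than $\delta$ of the $a$-suppliers are open. During the phase, these suppliers lose a letter $a$ only in moves with late piles. They therefore lose at most

$$(p-1)\,\delta\,x_{r-1}(a)=(p-1)\,\delta Q^2\,x_{r+1}(a)$$

letters $a$ in total. By (3), at most $(p-1)\delta Q^2$ of them exhaust layer $r$. The number that remain open is always at least

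$$G-\delta-(p-1)\delta Q^2=\delta(Q^2-1)>\delta.$$

So the first phase can be completed.

In the second phase, make moves on letters of layer $r$ for as long as possible. Afterwards each letter is shown by at most $p-1$ of the piles that are still in that layer. Thus at most $\delta$ piles are late for the next stage. Only finitely many layers are nonempty, so the piles are eventually emptied.

Free moves on $a$ occur only at stages with $x_{r-1}(a)<Q^2$, and there are at most $\delta x_{r-1}(a)$ of them at such a stage. Summing the geometric series gives at most $2\delta Q^2\le T$ free moves per letter, as required. □

### 5.3. The resulting expressions

*Theorem 5.2.* Every language $C(B,p,r)$ has an ARE of height two. For fixed $p$, its size is polynomial in $|B|$.

*Proof.* Let $m=|B|$ and $k=k(m,p)+m(p-1)$. Let $J$ range over the $p$-element subsets of $\{1,\dots,k\}$. Take the expression $Y_1X_1\cdots Y_kX_k$, where

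$$Y_i=\Big(\prod_{a\in B}\ \prod_{J\ni i}a^{v_{a,J,i}}\Big)^{u_i},\qquad X_i=\prod_{a\in B}a^{x_{a,i}}.$$

Impose the constraints

$$u_i=u_1\ \ (i>1),\qquad v_{a,J,i}=v_{a,J,\min J}\ \ (i\ne\min J),\qquad x_{a,1}=r_a-\sum_{i>1}x_{a,i}.$$

In an accepted parse, each pair $(a,J)$ contributes a multiple of $p$ letters $a$, and the $X_i$ contribute exactly $r_a$. So the string belongs to $C(B,p,r)$.

Conversely, given a string of this language, remove $r_a$ occurrences of each letter $a$ and apply Lemma 5.1. Restore the removed letters, splitting a pile at each of them, and add empty piles to reach the number $k$. The moves remain legal. Match the restored letters by the $X_i$ and the piles by the $Y_i$. Let each $u_i$ be the number of moves. If move $j$ deletes $a$ from the piles in $J$, give the variables $v_{a,J,i}$ the value 1 in cycle $j$, and give all other inner variables the value 0. This parse is accepted.

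The expression has $mp\binom kp+mk$ occurrences of letters. □

For example, $C_{m,2}$ has an ARE of height two with $O(m^{11})$ letters and stars. By Theorem 4.1 and Lemma 2.2, any ARE for it with an unambiguous underlying RE has height at least $2^m/(8m)$. By Theorem 2.1(b), every ordinary RE for it has size $2^{\Omega(2^m/m)}$.

*Theorem 5.3.* If $L$ is recognized by $M\in$ **DO(Ab)**, then $ah(L)\le2$. If $M\in$ **DA**, then $sh(L)\le1$.

*Proof.* Let $\varphi$ recognize $L$, and let $p\ge2$ be a common multiple of the orders of the subgroups of $M$. Apply Lemma 2.4 with equality of images as the preorder and the languages $C(B,p,r)$ as the family.

To check its hypothesis, let $x,y,z$ have the same idempotent image $e$. Let $B$ be the set of letters of $y$, and $r$ their residues. By Lemma 2.3, for $y'\in B^*$ the element

$$\varphi(xy'z)=e\varphi(y')e=\prod_{a\in B}(e\varphi(a)e)^{|y'|_a}$$

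of the abelian group $H_e$ depends only on the residues of $y'$.

Thus $L$ is a finite union of products of letters and languages $C(B,p,r)$, and Theorem 5.2 applies. If all the subgroups are trivial, the languages $B^*$ can be used instead. □

## 6. LANGUAGES THAT REQUIRE A DEEP STAR TREE

Exchanging rows acts on several tracks at once, and the effects in different tracks may cancel. The strings below prevent this cancellation.

### 6.1. Isolating one track

Over $\Gamma=\{b,s,t\}$, let

$$w_N=bz_1\,bz_2\cdots bz_N,\qquad z_j=(st)^{4^j}.$$

The $z_j$ are called *runs*. Fewer than $4^j$ letters precede $z_j$.

*Definition 6.1.* A *corruption* of $w_N$ is a string $bz_1'\cdots bz_N'$, with all $z_i'\in\{s,t\}^+$, such that for some $j<N$:

- $|z_j'|=|z_j|-1$, $|z_{j+1}'|=|z_{j+1}|+1$, and the other lengths are unchanged;
- $z_{j+1}'$ begins with $t$, and every other $z_i'$ begins with $s$.

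*Lemma 6.1.* Let $y_1,\dots,y_k$ be disjoint factors of $w_N$, listed from left to right. Write each as a product of the same number of entries of length at most one, and let row $\rho$ consist of their $\rho$th entries. If some $y_i$ contains at least $4^k$ letters $b$, then a permutation of the rows turns $w_N$ into a corruption.

*Proof.* Let $y_i$ contain $\beta_i$ letters $b$. Call a position *initial* if it holds a $b$ or the first letter of a run. Then $y_i$ has at most $2\beta_i+1$ initial positions. Put

$$S_i=1+\sum_{l>i}(2\beta_l+1).$$

If $\beta_i\le S_i$ for all $i$, then $S_k=1$ and $S_{i-1}\le4S_i$. Every $\beta_i$ would then be less than $4^k$. So we may fix $i$ with $\beta_i>S_i$.

Consecutive letters $b$ of $y_i$, in rows $\sigma<\tau$, determine $\beta_i-1$ disjoint intervals $(\sigma,\tau]$ of rows. One of these intervals contains no initial position of any later factor. In it, $y_i$ reads a complete run $z_j$ and the following $b$.

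The run has $4^j$ letters $t$, whereas the earlier factors together have fewer than $4^j$ letters. Hence some row of the interval has $t$ in $y_i$ and is empty in every earlier factor. Move this row to just after row $\tau$.

The earlier factors are unchanged. In $y_i$, one $t$ leaves $z_j$ and is placed immediately after the next $b$. In each later factor, the affected letters lie within one run and exclude its first letter, and they are merely permuted. The result is a corruption. □

### 6.2. Descending the star tree

Let $\Gamma_1,\dots,\Gamma_h$ be disjoint copies of $\Gamma$, with $\Gamma_\ell=\{b_\ell,s_\ell,t_\ell\}$. Call $bz_j$ the $j$th *segment*. The test string $W(h,D)$ is built as follows. Begin with segments $1,\dots,D$ written in $\Gamma_h$. Then, for $\ell=h,\dots,2$ in turn and for every $q$, insert after the $q$th letter from $\Gamma_\ell$ the segments $(q-1)D+1,\dots,qD$ written in $\Gamma_{\ell-1}$.

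A *block of level $\ell$* is one of these groups of $D$ segments over $\Gamma_\ell$, together with all the material of lower levels inserted for it. Three properties will be used.

- The projection of $W(h,D)$ on each $\Gamma_\ell$ is a string $w_N$.
- A block of level $\ell$ contains $D$ letters $b_\ell$.
- For $\ell\ge2$, a block of level $\ell-1$ lies between any two letters from $\Gamma_\ell$.

*Lemma 6.2.* Let an ARE have height less than $h$ and at most $n\ge1$ occurrences of letters and stars. Suppose that it accepts $W=W(h,n^24^n)$. Then, for some $\ell$, it accepts a string whose projection on $\Gamma_\ell$ is a corruption of the projection of $W$.

*Proof.* Suppose not, and fix an accepted parse of $W$. We show for $d=0,\dots,h-1$ that some cycle of depth $d$ contains a block of level $\ell=h-d$, and that a star of depth $d+1$ exists. For $d=h-1$ this is a contradiction. For $d=0$, the required cycle is the whole parse.

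Take such a cycle, with address $\alpha$. Its string is a concatenation of at most $n$ items, each a single letter or the string of an instance at address $\alpha$. In the entire parse there are at most $n$ instances at this address. Let $N_1<\dots<N_q$ be their distinct positive values, and let $N_0=0$. Each interval $(N_{i-1},N_i]$ forms a table with $\alpha$.

The chosen cycle is thereby divided into at most $n^2$ single letters and tracks. One of them contains at least $4^n$ letters $b_\ell$, so it is a track. In particular, a star of depth $d+1$ exists.

The table of this track has at most $n$ tracks. If each of its cycles contained at most one letter from $\Gamma_\ell$, Lemma 6.1 would apply to their projections. Lemma 3.1 would then give an accepted string with a corrupted projection, contrary to assumption. So some cycle of depth $d+1$ contains two letters from $\Gamma_\ell$. If $\ell\ge2$, it contains a block of level $\ell-1$, which continues the induction. □

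*Corollary 6.3.* For every $h\ge1$, some regular language has augmented height exactly $h$.

*Proof.* Let $E_0=\lambda$ and $E_\ell=(b_\ell E_{\ell-1}+s_\ell E_{\ell-1}t_\ell E_{\ell-1})^*$. Then $E_h$ has height $h$ and accepts every $W(h,D)$. The projection on $\Gamma_\ell$ of any of its strings has no factor $b_\ell t_\ell$, whereas every corruption has one. Apply Lemma 6.2. □

### 6.3. The classification

*Theorem 6.4.* Let $M$ be a finite monoid outside **DO(Ab)**. For every $h\ge1$, the direct power $M^h$ recognizes a language over $3h$ letters whose augmented height is at least $h$.

*Proof.* We first find a morphism $\varphi:\Gamma^*\to M$ that separates every $w_N$ from each of its corruptions $w'$.

*Case 1: (M1) fails.* Let $a=aa'a$ lie in no subgroup, and put $e=a'a$. Send $b,s,t$ to $e,a',a$, respectively. Then $\varphi(w_N)=e$. Since $w'$ contains $bt$, its image has $a^2$ as a factor. If that image were $e$, we would have $a^2\,\mathcal J\,a$, and $a$ would lie in a subgroup.

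*Case 2: (M1) holds and (M2) fails.* Let $f\,\mathcal J\,g$ be idempotents with $fg$ not idempotent. Let $e$ be the identity of the $\mathcal H$-class of $fg$, so that $e\,\mathcal R\,f$ and $e\,\mathcal L\,g$. Send $b,s,t$ to $f,e,g$. A nonempty string over $\{s,t\}$ has the same image as its first letter. A segment therefore has image $fe=e$ if its run begins with $s$, and $fg$ otherwise. Hence $\varphi(w_N)=e$ and $\varphi(w')=fg\ne e$.

*Case 3: (M3) fails.* Let $f,g$ be noncommuting elements of a subgroup. Send $b$ to $f$, and both $s$ and $t$ to $g$. Then $\varphi(w_N)=x\,gf\,y$ and $\varphi(w')=x\,fg\,y$ for some $x,y$ in that subgroup. These elements differ.

Now let $\Phi$ map a string over $\Gamma_1\cup\dots\cup\Gamma_h$ to the tuple of the $\varphi$-images of its $h$ projections. Suppose that each of the finitely many languages $\Phi^{-1}(c)$, $c\in M^h$, has an ARE of height less than $h$. Let $n$ bound their sizes. One of these AREs accepts $W(h,n^24^n)$. By Lemma 6.2, it also accepts a string with a different image, which is a contradiction. □

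*Theorem 6.5.* For a variety $\mathbf V$ of finite monoids, let $ah(\mathbf V)$ be the supremum of $ah(L)$ over the languages, on all finite alphabets, that are recognized by its members. Then

$$ah(\mathbf V)=\begin{cases}1&\text{if }\mathbf V\subseteq\mathbf{DA},\\[2pt] 2&\text{if }\mathbf V\subseteq\mathbf{DO(Ab)}\text{ and }\mathbf V\not\subseteq\mathbf{DA},\\[2pt] \infty&\text{otherwise.}\end{cases}$$

In the second case, ordinary REs and AREs with unambiguous underlying REs both need unbounded height.

*Proof.* Theorem 5.3 gives the upper bounds, and Theorem 6.4 gives the third case. The language $\Sigma^*$ needs a star, which settles the first case.

In the second case, $\mathbf V$ contains $\mathbb Z_p$ for some prime $p$, and hence every $\mathbb Z_p^m$. The last assertion follows from Lemma 2.2 and Theorem 4.1.

It remains to exclude height one. Suppose that an ARE of height at most one, with $n$ letters and stars, describes $\{w\in\{a,c\}^*:p\text{ divides }|w|_a\}$. The cycles of its stars have length at most $n$. In an accepted parse of $(ac^{2n})^{2pn}$, some instance covers a factor $ac^{2n}a$. The cycle containing the first $a$ of this factor has exactly one $a$. The cycle containing its $n$th letter $c$ has none. Replace the former cycle by a copy of the latter. No instance changes value, so the parse is still accepted, but the number of letters $a$ is no longer divisible by $p$. □

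## 7. CONCLUSIONS

The constraints of AREs can replace nested stars, and at the level of varieties their effect has been determined exactly. They extend the range of bounded height from **DA** to **DO(Ab)**, at the cost of one additional level. Outside this range, the required height grows at least linearly along the direct powers of any monoid.

The saving depends entirely on ambiguity. The learning method of Ref. 4 deliberately keeps its REs unambiguous, so by Theorem 4.1 it cannot describe a regular target below its ordinary star height. The same paper proposes non-linear constraints as an extension. Lemma 3.1 and the height-one argument do not use linearity, so Theorems 4.1 and 6.5 remain true if arbitrary predicates are allowed in place of equation (1).

These results can be compared with those for other operations. For ordinary REs, the known lower bounds on height and size$^{(2,6)}$ already apply to modular counting, and Theorem 5.2 shows that they fail for AREs. With complementation, commutative groups were among the first cases known to have bounded height,$^{(10)}$ and a uniform bound has now been given for all regular languages.$^{(3)}$ Theorem 6.4 rules out such a collapse for AREs.

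Several ingredients have earlier sources. The decomposition into products in Theorem 5.3 belongs to the classical theory of Schützenberger$^{(11)}$ and of Pin and Weil.$^{(9)}$ The three cases of Theorem 6.4 parallel the obstructions used by Tesson and Thérien$^{(5)}$ for communication complexity. Simultaneous iteration at several places appears in equal matrix grammars$^{(12)}$ and in synchronized regular expressions,$^{(13)}$ whose nested version$^{(14)}$ is the formalism closest to AREs. The pile game resembles the re-pairing game of Chistikov and Vyalyi,$^{(15)}$ where opposite brackets are erased and no bounded number of pieces suffices. To the best of our knowledge, Theorem 4.1, the two combinatorial Lemmas 5.1 and 6.1, and the resulting classification are new.

Two questions remain. The classification concerns the worst case in a variety, and it is open whether $ah(L)$ can be computed for an individual regular language. Also, the bound $O(m^5p^2)$ on the number of piles has not been optimized, and its true order is unknown.
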